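# BEST ATTAINABLE RATES UNDER RANDOM SAMPLING FOR SPATIAL REGRESSION WITH PARTIAL DIFFERENTIAL EQUATION REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the convergence rate of spatial regression with partial differential equation (PDE) regularization can be improved by choosing the distribution of the data locations. We consider the infinite-dimensional estimator on a smooth planar domain, with a smooth elliptic operator $L$, exact Dirichlet data, and a field whose PDE misfit $g_0$ is nonzero and of class $C^2$. The loss is the integrated squared error, and the smoothing parameter may depend on everything except the noise. Suppose that neither $L^*g_0$ nor the boundary trace of $g_0$ is identically zero. Then some sampling distribution gives risk $O(n^{-10/13}\log^\beta n)$ if and only if $\beta>5/13$. The lower bound holds along a subsequence and covers every distribution, including singular ones. In the two remaining cases, the best exponents are $4/5$ and $1$. For the first case, we also find the best exponent among deterministic designs with discrepancy $O(n^{-\alpha})$, for each $0<\alpha\le1/2$.

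*Key words and phrases:* Boundary bias, discrepancy, optimal design, saturation, smoothing, spatial statistics.

## 1. Introduction

We investigate the limits of spatial regression with PDE regularization (SR-PDE) when the experimenter chooses where to measure. The method estimates a field $f_0$ by least squares, with the penalty $\lambda\|Lf-u\|_{L^2}^2$ (Azzimonti et al. (2015)). Arnone et al. (2022) analyze it for locations whose limiting density is bounded above and below. If the misfit $g_0=Lf_0-u$ is smooth and vanishes on the boundary, they obtain a mean squared error (MSE) of nearly $n^{-4/5}$. Without this boundary condition, their bias bound deteriorates from $\lambda$ to $\lambda^{5/8}$, and their simulations show an MSE of order $n^{-5/7}$.

The condition asks an imperfect physical model to be exact on the boundary, which the experimenter cannot arrange. One might hope to compensate by sampling more heavily there. We show that independent sampling from a fixed distribution recovers only part of the loss.

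Assume a smooth domain and operator, exact Dirichlet data, and $0\not\equiv g_0\in C^2(\bar\Omega)$. Theorem 3 gives the following best rates, over all sampling distributions and all smoothing parameters that do not depend on the noise.

| Misfit | Best rate | Attained by |
|---|---|---|
| $L^*g_0\not\equiv0$, and $g_0\not\equiv0$ on $\partial\Omega$ | $O(n^{-10/13}\log^\beta n)$ exactly when $\beta>5/13$ | a density that blows up at $\partial\Omega$ |
| $L^*g_0\not\equiv0$, and $g_0\equiv0$ on $\partial\Omega$ | $n^{-4/5}$ | the uniform distribution |
| $L^*g_0\equiv0$ | $n^{-1}$, up to a factor $\log^4n$ | a discrete distribution |

The first row is the generic case. Its exponent comes from balancing a squared bias of at least $\lambda^{5/3}$ against a variance of order $1/(n\sqrt\lambda)$. The main difficulty is that this variance law is false for general distributions, as the third row shows. We prove that, when $L^*g_0\not\equiv0$, fast convergence itself forces the variance to be this large on a set of scales of positive density.

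The same argument applies to deterministic designs whose discrepancy from a fixed distribution is $O(n^{-\alpha})$, with $0<\alpha\le 1/2$. In the generic case, their best exponent is $\max\{10/13,\min\{4/5,1-\alpha\}\}$ (Theorem 4). Thus, to exceed the exponent $10/13$, a design must approach its limit more slowly than random points do.

The boundary bias of spline smoothers is classical (Rice and Rosenblatt (1983); Utreras (1988)), and Oehlert (1992) removes it in one dimension by changing the penalty. For noiseless approximation, the idea of refining the points near the boundary appears in Rieger and Zwicknagl (2014), Löhndorf and Melenk (2017), and Hangelbroek (2018). The last of these recovers the full approximation order of surface splines. Our constructions borrow this idea, along with the view of a spline as a smoother with a local bandwidth (Silverman (1984)).

The closest lower bound that we know is the saturation theorem of Li, Zhang and Lin (2023) for kernel ridge regression. It concerns a given sampling distribution with prescribed eigenvalue decay, measures the error under that distribution, and corresponds here to $n^{-4/5}$. Doumèche (2026) obtains minimax rates for regression with an imperfect PDE, under bounded design densities. In contrast, our bounds concern the SR-PDE estimator at each individual field, and make no assumption on the sampling distribution.

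Section 2 states the problem and collects the basic estimates. Section 3 proves the lower bounds. Section 4 constructs matching designs and derives the two main theorems. Section 5 discusses their scope.

## 2. Spatial Regression with Partial Differential Equation Regularization: The Design Problem

We observe $z_i=f_0(\mathbf p_i)+\varepsilon_i$ at locations $\mathbf p_1,\dots,\mathbf p_n\in\Omega$, which may be repeated. The errors are independent of each other and of the locations, with mean zero and variance $\sigma^2>0$. Let
$$Lf=-\operatorname{div}(\mathbf K\nabla f)+\mathbf b\cdot\nabla f+c_0f,$$
and let $L^*$ be its formal adjoint. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$ with Lebesgue measure, and $V_\gamma=\{v\in H^2(\Omega):v|_{\partial\Omega}=\gamma\}$. Given $u\in L^2(\Omega)$ and $\lambda>0$, the estimator is
$$\hat f=\operatorname*{argmin}_{f\in V_\gamma}\ \frac1n\sum_{i=1}^n(f(\mathbf p_i)-z_i)^2+\lambda\|Lf-u\|^2.\tag{2.1}$$
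The following assumptions hold throughout.

**Assumption 1.** *The domain $\Omega\subset\mathbb R^2$ is bounded, with $C^\infty$ boundary. The coefficients of $L$ belong to $C^\infty(\bar\Omega)$, the matrix $\mathbf K$ is symmetric and positive definite on $\bar\Omega$, and $c_0\ge0$.*

**Assumption 2.** *The field $f_0$ belongs to $V_\gamma$. The misfit $g_0=Lf_0-u$ belongs to $C^2(\bar\Omega)$ and is not identically zero.*

Under Assumption 1, $L:V_0\to L^2(\Omega)$ is an isomorphism (Gilbarg and Trudinger (2001, Thm. 9.15)). We set $q=L^*g_0$. We fix $t\in C^\infty(\bar\Omega)$, with $0<t\le1$ in $\Omega$, that equals the distance to $\partial\Omega$ near the boundary. Unless stated otherwise, the positive constants $c$ and $C$ do not depend on $n$, $\lambda$, or the locations.

Let $F_n$ be the empirical distribution of the locations. Conditionally on the locations,
$$\mathrm{MSE}(F_n,\lambda)=\mathbb E\|\hat f-f_0\|^2=\|\mathcal B\|^2+\mathrm{Var},\tag{2.2}$$
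where $\mathcal B=f_0-\mathbb E\hat f$ and $\mathrm{Var}=\mathbb E\|\hat f-\mathbb E\hat f\|^2$. For locations drawn independently from a distribution $F$ on $\Omega$, define
$$R_n(F)=\mathbb E\inf_{\lambda>0}\mathrm{MSE}(F_n,\lambda).$$
The lower bounds therefore allow $\lambda$ to depend on $f_0$, $\sigma$, and the locations. All our upper bounds use a deterministic $\lambda$.

We use the same symbol for a distribution and its distribution function, and define the discrepancy $d_n=\sup_{\mathbb R^2}|F_n-F|$. Squares are axis-parallel and half-open, so that $|F_n(Q)-F(Q)|\le4d_n$ for every square $Q$. Under independent sampling from any $F$, Kiefer (1961) gives
$$\mathbb P(d_n>s)\le Ce^{-ns^2},\qquad s>0.\tag{2.3}$$

### 2.1. Illustrative problem

Let $\Omega$ be the unit disc, $L=-\Delta$, $u=0$, and $f_0=(1-|\mathbf p|^2)^k$.

- For $k=1$, the parabolic profile of flow in a pipe, we have $g_0=4$ and $q=0$.
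- For $k=2$, we have $g_0=8-16|\mathbf p|^2$ and $q=64$.
- For $k=3$, the misfit vanishes on the boundary and $q\not\equiv0$.

The last two fields are test functions in Arnone et al. (2022). By Theorem 3, the best exponents for these three polynomials are $1$, $10/13$, and $4/5$, respectively.

### 2.2. Variational form of the bias and the variance

On $V_0$, define
$$a(v,w)=(Lv,Lw)+\frac1\lambda\int vw\,dF_n,\qquad J(v)=a(v,v).$$
Then $\|v\|_{H^2}^2\le CJ(v)$. Let $\boldsymbol\nu$ be the outward unit normal. The normal equations of (2.1) and Green's formula give, for $v\in V_0$,
$$a(\mathcal B,v)=(g_0,Lv)=(q,v)+\ell(v),\qquad \ell(v)=-\int_{\partial\Omega}g_0\,\mathbf K\nabla v\cdot\boldsymbol\nu.\tag{2.4}$$
Accordingly, $\mathcal B=\mathcal B_1+\mathcal B_2$, where $a(\mathcal B_1,\cdot)=(q,\cdot)$ and $a(\mathcal B_2,\cdot)=\ell$.

The trace and interpolation inequalities give
$$\|\nabla v\|_{L^2(\partial\Omega)}^2\le C\|v\|_{H^1}\|v\|_{H^2}\le C\|v\|^{1/2}\|v\|_{H^2}^{3/2}.$$
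Hence $|(q,v)|+|\ell(v)|\le C\|v\|^{1/4}J(v)^{3/8}$. Taking $v=\mathcal B$ and $v=\mathcal B_2$ yields
$$J(\mathcal B)\le C\|\mathcal B\|^{2/5},\qquad J(\mathcal B_2)\le C\|\mathcal B_2\|^{2/5}.\tag{2.5}$$

Define $G_{\mathbf p}\in V_0$ by $a(G_{\mathbf p},v)=v(\mathbf p)$. Define $S:L^2(F_n)\to L^2(\Omega)$ by $S\psi=\lambda^{-1}\int G_{\mathbf p}\psi(\mathbf p)\,dF_n(\mathbf p)$. Because $\hat f-\mathbb E\hat f=(n\lambda)^{-1}\sum_i\varepsilon_iG_{\mathbf p_i}$,
$$\mathrm{Var}=\frac{\sigma^2}{n\lambda^2}\int\|G_{\mathbf p}\|^2dF_n(\mathbf p)=\frac{\sigma^2}n\|S\|_{\rm HS}^2,\tag{2.6}$$
where HS denotes the Hilbert–Schmidt norm. For $\psi,v\in V_0$,
$$a(\psi-S\psi,v)=(L\psi,Lv),\qquad\text{so}\qquad J(\psi-S\psi)\le\|L\psi\|^2.\tag{2.7}$$
We also use Agmon's inequality in the plane,
$$\|v\|_{L^\infty}^2\le C\|v\|\,\|v\|_{H^2}.\tag{2.8}$$

The first lemma is the integration by parts argument of Cox (1984), in multiplicative form.

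**Lemma 1.** *For every distribution $F$ on $\Omega$ and every $v\in H^2(\Omega)$,*
$$\Big|\int v^2\,d(F_n-F)\Big|\le Cd_n\|v\|\,\|v\|_{H^2}.$$

**Proof.** Extend $v$ to a compactly supported function on $\mathbb R^2$, using an operator that is bounded in both $L^2$ and $H^2$. By Fubini's theorem, the integral equals $\int_{\mathbb R^2}(F_n-F)\,\partial_1\partial_2(v^2)$. Moreover,
$$\|\partial_1\partial_2(v^2)\|_{L^1}\le C\big(\|v\|_{H^1}^2+\|v\|\|v\|_{H^2}\big)\le C\|v\|\|v\|_{H^2}.\qquad∎$$

The second is an inequality of Caccioppoli type, whose constant does not depend on the design.

**Lemma 2.** *Let $\phi\in C^\infty(\bar\Omega)$ be nonnegative, with*
$$\phi+|\nabla\phi|+\phi|D^2\phi|\le M.\tag{2.9}$$
*Then, for every $v\in V_0$,*
$$J(\phi^2v)+\|\phi^2Lv\|^2+\|\phi\nabla v\|^2\le C_M\Big(|a(v,\phi^4v)|+\int_{\operatorname{supp}\phi}v^2\Big),\tag{2.10}$$
$$|L(\phi^4v)|\le C_M\,\phi^2\big(\phi^2|Lv|+\phi|\nabla v|+|v|\big).\tag{2.11}$$

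**Proof.** Put $\eta=\phi^2$. The product rule gives
$$L(\eta v)=\eta Lv+Pv,\qquad L(\eta^2v)=\eta^2Lv+2\eta Pv-2(\mathbf K\nabla\eta\cdot\nabla\eta)v,$$
where $Pv$ is supported in $\operatorname{supp}\phi$ and $|Pv|\le C(\phi|\nabla v|+|v|)$. Since $|\nabla\eta|^2\le C\eta$, this proves (2.11).

Let $X=\|\eta Lv\|$ and $Y=\|v\|_{L^2(\operatorname{supp}\phi)}$. Integration by parts gives
$$XY\ge(Lv,\eta v)\ge c\|\phi\nabla v\|^2-CY\|\phi\nabla v\|.$$
Hence $\|\phi\nabla v\|^2+\|Pv\|^2\le C(XY+Y^2)$. Inserting the formula for $L(\eta^2v)$ into $a(v,\eta^2v)$, we obtain
$$X^2+\frac1\lambda\int\eta^2v^2dF_n\le|a(v,\eta^2v)|+CX(XY+Y^2)^{1/2}\le|a(v,\eta^2v)|+\frac{X^2}2+CY^2.$$
Together with $\|L(\eta v)\|\le X+\|Pv\|$, this proves (2.10). ∎

## 3. Limits of the SR-PDE Estimator: Lower Bounds

### 3.1. Lower bounds for the bias term

For a distribution $F$, set
$$m(\delta)=\int_{\{t<\delta\}}(t/\delta)^2\,dF\le1.$$

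**Lemma 3.** *Suppose that $g_0|_{\partial\Omega}\not\equiv0$. There is $\delta_0>0$ such that, for all $F$, $F_n$, $\lambda$, and $0<\delta\le\delta_0$,*
$$\|\mathcal B\|^{-2/5}\le C\Big(\frac1\delta+\frac{\delta^2m(\delta)+d_n\delta}\lambda\Big).\tag{3.1}$$
*In particular, every design satisfies*
$$\|\mathcal B\|^2\ge c\min\{\lambda,1\}^{5/3}.\tag{3.2}$$

**Proof.** Take $v=g_0\,t\,\chi(t/\delta)\in V_0$, where $\chi$ is smooth, $\chi(0)=1$, and $\chi=0$ on $[1,\infty)$. Then $\|v\|\le C\delta^{3/2}$ and $\|v\|_{H^2}\le C\delta^{-1/2}$. By Lemma 1, $J(v)$ is bounded by the right-hand side of (3.1).

The number $\ell(v)=\int_{\partial\Omega}g_0^2\,\mathbf K\boldsymbol\nu\cdot\boldsymbol\nu$ is positive and independent of $\delta$, whereas $(q,v)=O(\delta^2)$. For small $\delta$, (2.4) and (2.5) therefore give
$$c\le a(\mathcal B,v)^2\le J(\mathcal B)J(v)\le C\|\mathcal B\|^{2/5}J(v).$$
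This proves (3.1). For (3.2), take $F=F_n$ and $\delta=\min\{\lambda^{1/3},\delta_0\}$. ∎

Whenever $q\not\equiv0$, we fix a square $D$, with closure in $\Omega$, on which $|q|$ is bounded away from zero.

**Lemma 4.** *Suppose that $q\not\equiv0$. For each $C_0>0$, there is $c>0$ such that every square $Q\subset D$ with $|Q|F_n(Q)\le C_0\lambda$ satisfies $\int_Q\mathcal B^2\ge c|Q|^5$.*

**Proof.** Let $h$ be the side of $Q$, and let $Y=\|\mathcal B\|_{L^2(Q)}$. Rescale a fixed nonnegative bump function to obtain $\phi$ of height $h$, supported in the interior of $Q$. Then (2.9) holds uniformly in $Q$.

Since $|a(\mathcal B,\phi^4\mathcal B)|=|(q,\phi^4\mathcal B)|\le Ch^5Y$, Lemma 2 gives $J(\phi^2\mathcal B)\le C(h^5Y+Y^2)$. Now test (2.4) with $\phi^2$, and note that $\|L^*L\phi^2\|\le C/h$. We obtain
$$ch^4\le|(q,\phi^2)|\le|(\mathcal B,L^*L\phi^2)|+\Big(\frac{F_n(Q)}\lambda\Big)^{1/2}J(\phi^2\mathcal B)^{1/2}\le\frac Ch(h^5Y+Y^2)^{1/2}.$$
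Thus $Y\ge ch^5$. ∎

### 3.2. Lower bounds for the variance term

Let $3Q$ denote the square concentric with $Q$ whose side is three times as long. We call $Q$ *heavy* if $|Q|F_n(Q)\ge C_0\lambda$, where $C_0$ is fixed by the next lemma.

**Lemma 5.** *There is $C_0$ with the following property. For every finite family of heavy squares whose triples are disjoint and contained in $\Omega$,*
$$\mathrm{Var}\ge\frac cn\sum_Q\frac{|Q|}{F_n(3Q)}.$$

**Proof.** Choose a smooth $\psi_Q$, with values in $[0,1]$, that equals one on $Q$, is supported inside $3Q$, and satisfies $\|L\psi_Q\|^2\le C_1/|Q|$. Set $C_0=4C_1$. By (2.7),
$$\int(\psi_Q-S\psi_Q)^2dF_n\le\frac{C_1\lambda}{|Q|}\le\frac{F_n(Q)}4,\qquad\|S\psi_Q\|_{H^2}\le C|Q|^{-1/2}.$$
The first inequality shows that $S\psi_Q\ge1/2$ at some point of $Q$. The second, with (2.8), then gives $\|S\psi_Q\|^2\ge c|Q|$.

The functions $\psi_Q$ are orthogonal in $L^2(F_n)$, and their squared norms are at most $F_n(3Q)$. The result follows from (2.6). ∎

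The next theorem is the main step. It needs no regularity of $F$.

**Theorem 1.** *Suppose that $q\not\equiv0$. Let $F$ be any distribution, and let $F_n$ and $\lambda_n$ satisfy*
$$d_n=O(n^{-\alpha}),\qquad\mathrm{MSE}(F_n,\lambda_n)=O(n^{-r}),\qquad r>\max\{0,1-\alpha\}.$$
*Then there are $c_1>0$ and a set $\mathcal L\subset\mathbb N$ of positive lower density such that, for all $l\in\mathcal L$ and all $n$, with $w=2^{-l}$,*
$$d_n\le c_1w\ \text{ and }\ \lambda_n\le c_1w^2\quad\Longrightarrow\quad\mathrm{Var}\ge\frac{c_1}{nw}.\tag{3.3}$$

**Proof.** In this proof, constants may depend on $F$ and on the given sequences.

*Step 1: no square has very small mass.* Fix $k$ with $kr>5$ and $k(r+\alpha-1)>1$. Given a small square $Q\subset D$, write $Q=3Q'$ and take $n=\lceil|Q|^{-k}\rceil$.

As $|Q|\to0$, the MSE at this $n$ is $o(|Q|^5)$. Hence $Q'$ is heavy, by Lemma 4. Lemma 5 then gives $F_n(Q)\ge c|Q|n^{r-1}$. Our choice of $k$ also ensures that $d_n=o(|Q|n^{r-1})$. Therefore
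$$F(Q)\ge|Q|^{k+2}\quad\text{for all sufficiently small squares }Q\subset D.\tag{3.4}$$

*Step 2: many dyadic squares are regular.* Subdivide $D$ dyadically, and let $Q_i(\mathbf p)$ be the square of generation $i$ containing $\mathbf p$. For a square $Q$ of generation $i\ge2$, let $\tilde Q$ be its ancestor of generation $i-2$. Given $H>1$, call $Q$ *regular* if
$$3Q\subset\tilde Q,\qquad F(\tilde Q)\le HF(Q),\qquad F(Q)\le H|Q|.$$

We add up areas over generations $2,\dots,j$, for large $j$. The squares satisfying the first condition have total area $(j-1)|D|/4$. Those violating the third have total area at most $j/H$. For the second condition, telescoping and (3.4) give
$$\sum_{i=2}^j\log\frac{F(Q_{i-2}(\mathbf p))}{F(Q_i(\mathbf p))}\le-2\log F(Q_j(\mathbf p))\le Cj.$$
All terms are nonnegative. Integrating over $\mathbf p\in D$ shows that the squares violating the second condition have total area at most $Cj|D|/\log H$.

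We can thus fix $H$ so that, for all large $j$, the areas of the regular squares of generations $2,\dots,j$ sum to at least $j|D|/8$.

*Step 3: from sizes to masses.* Say that $Q$ has *level* $l$ if $2^{-l-1}<F(Q)\le2^{-l}$. By the third condition, each level contains finitely many regular squares. Let $U_l$ be their union.

A square of level $l$ cannot contain two disjoint squares of level $l$. Hence the regular squares of level $l$ inside a maximal one form a nested chain. It follows that the areas of all regular squares of level $l$ sum to at most $\frac43|U_l|$.

By (3.4), squares of generation at most $j$ have level at most $Cj$. Step 2 therefore gives
$$\sum_{l\le Cj}|U_l|\ge\frac{3|D|}{32}\,j\quad\text{for all large }j.$$
Since $|U_l|\le|D|$, the set $\mathcal L=\{l:|U_l|\ge c_2\}$ has positive lower density when $c_2>0$ is small enough.

*Step 4: the variance.* Let $l\in\mathcal L$. Apply the Vitali covering lemma to the triples of the regular squares of level $l$. It gives a subfamily whose triples are disjoint and whose total area is at least $|U_l|/81$.

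If $d_n\le w/16$, each square of this subfamily satisfies
$$F_n(Q)\ge\frac w4,\qquad|Q|\ge\frac w{2H},\qquad F_n(3Q)\le(H+1)w.$$
These squares are heavy when $\lambda_n\le w^2/(8HC_0)$, and Lemma 5 gives (3.3). ∎

### 3.3. Lower bounds for the MSE

Set $\tau_n=n^{-10/13}(\log n)^{5/13}$.

**Theorem 2.** *For every design and every $\lambda$:*

*(i) $\mathrm{MSE}(F_n,\lambda)\ge c/n$.*

*(ii) If $q\not\equiv0$, then $\mathrm{MSE}(F_n,\lambda)\ge cn^{-4/5}$.*

*Suppose next that $q\not\equiv0$ and $g_0|_{\partial\Omega}\not\equiv0$. Let $F$ be any distribution, let $d_n=O(n^{-\alpha})$, and let $\lambda_n$ be any positive sequence.*

*(iii) If $\alpha>3/13$, then $\limsup_n\mathrm{MSE}(F_n,\lambda_n)/\tau_n=\infty$.*

*(iv) If $0<\alpha\le3/13$, then $\limsup_n n^r\,\mathrm{MSE}(F_n,\lambda_n)=\infty$ for every $r>1-\alpha$.*

**Proof.** (i) Let $\psi\in V_0$ solve $L\psi=g_0$, so that $\psi\ne0$. By (2.4) and (2.7), $\mathcal B=\psi-S\psi$. By (2.6), $\mathrm{Var}\ge\sigma^2\|S\psi\|^2/(n\|\psi\|_{L^\infty}^2)$. At least one of $\|\mathcal B\|$ and $\|S\psi\|$ is no smaller than $\|\psi\|/2$, which proves (i).

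(ii) Partition $D$ into $N$ equal squares $3Q_1,\dots,3Q_N$. If at least half of the $Q_j$ are not heavy, Lemma 4 gives $\|\mathcal B\|^2\ge cN^{-4}$. Otherwise, since $\sum_jF_n(3Q_j)\le1$, Lemma 5 and the Cauchy–Schwarz inequality give $\mathrm{Var}\ge cN/n$. Take $N\asymp n^{1/5}$.

(iii) Suppose that $\mathrm{MSE}(F_n,\lambda_n)\le C_*\tau_n$ for all large $n$. Constants may now depend on the sequence. Theorem 1 applies with $r$ slightly below $10/13$.

For large $l\in\mathcal L$, put $w=2^{-l}$, and let $n$ be the largest integer with $C_*n\tau_n<c_1/w$. Then
$$\log n\asymp l,\qquad n^3\asymp w^{-13}l^{-5},\qquad\tau_n\asymp(w^2l)^{5/3}.$$
Moreover, $d_n=o(w)$, because $\alpha>3/13$. The conclusion of (3.3) fails at this $n$, so $\lambda_n>c_1w^2$. Lemma 3 now gives
$$(w^2l)^{-1/3}\le C_2\Big(\frac1\delta+\frac{\delta^2m(\delta)+w\delta}{w^2}\Big),\qquad0<\delta\le\delta_0.$$
Choose $\delta=\delta_l=2C_2(w^2l)^{1/3}$. The inequality becomes
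$$m(\delta_l)+\frac w{\delta_l}\ge\frac{w^2}{\delta_l^3}=\frac1{8C_2^3\,l}.$$
Since $w/\delta_l=O(2^{-l/3})$, we have $m(\delta_l)\ge c/l$ for all large $l\in\mathcal L$. The set $\mathcal L$ has positive lower density, so $\sum_lm(\delta_l)=\infty$.

On the other hand, $\delta_{l+1}/\delta_l\to4^{-1/3}$. Summing a geometric series therefore gives
$$\sum_lm(\delta_l)=\int\sum_{l:\,\delta_l>t}(t/\delta_l)^2\,dF<\infty,$$
which is a contradiction.

(iv) Suppose that the MSE is $O(n^{-r})$, with $r>1-\alpha$, and apply Theorem 1. For large $l\in\mathcal L$, choose $n\asymp w^{-1/\alpha}$ with $d_n\le c_1w$. If $\lambda_n\le c_1w^2$, then $\mathrm{Var}\ge cn^{\alpha-1}$. Otherwise, (3.2) and $\alpha\le3/13$ give
$$\|\mathcal B\|^2\ge cn^{-10\alpha/3}\ge cn^{\alpha-1}.$$
Either bound contradicts the assumed rate. ∎

**Remark 1.** For regular distributions, the lower bounds hold at every large $n$. Suppose that $g_0|_{\partial\Omega}\not\equiv0$, that $d_n=O(n^{-1/2})$, and that $F$ has a density bounded away from zero on some square. Partition that square as in the proof of (ii). If $N=o(\sqrt n)$ and $\lambda\le cN^{-2}$, all the $Q_j$ are heavy, and $\mathrm{Var}\ge cN/n$. With $N\asymp n^{3/13}$, (3.2) then gives $\inf_\lambda\mathrm{MSE}\ge cn^{-10/13}$.

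If the density is also bounded above on $\Omega$, then $m(\delta)\le C\delta$. Taking $N\asymp n^{2/7}$, and $\delta=n^{-1/7}$ in (3.1), gives $\inf_\lambda\mathrm{MSE}\ge cn^{-5/7}$. This is the order observed by Arnone et al. (2022).

## 4. Limits of the SR-PDE Estimator: Matching Designs

### 4.1. Upper bounds for the bias term

For small $\delta>0$ and $\theta\in\{1/2,1\}$, define the local bandwidth
$$\phi=\delta^{1-\theta}(\delta+t)^\theta.$$
It equals $\delta$ on $\partial\Omega$, and satisfies (2.9) with $M$ independent of $\delta$. Set $\epsilon_0=1/(2C_M)$.

**Lemma 6.** *Suppose that*
$$\|\phi^{-2}v\|^2\le\epsilon_0J(v)\quad\text{for all }v\in V_0.\tag{4.1}$$
*Then*
$$\|\mathcal B_1\|\le C\|\phi^4q\|,\qquad\|\mathcal B_2\|^2\le C\delta^5.\tag{4.2}$$
*Moreover, for $\psi\in V_0$ and $\mathbf p\in\Omega$,*
$$\|\psi-S\psi\|\le C\|\phi^2L\psi\|,\qquad\|G_{\mathbf p}\|^2\le C\phi(\mathbf p)^4G_{\mathbf p}(\mathbf p).\tag{4.3}$$

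**Proof.** Applying (4.1) to $\phi^2v$ gives $\|v\|^2\le\epsilon_0J(\phi^2v)$. We can therefore absorb the last term of (2.10), and obtain
$$T(v)^2:=\|v\|^2+\|\phi\nabla v\|^2+\|\phi^2Lv\|^2\le C|a(v,\phi^4v)|.$$
The choices $v=\mathcal B_1$ and $v=G_{\mathbf p}$ give the first and last claims.

Because $\mathcal B_2=0$ and $\phi=\delta$ on the boundary,
$$a(\mathcal B_2,\phi^4\mathcal B_2)=\ell(\phi^4\mathcal B_2)=\delta^4\ell(\mathcal B_2)=\delta^4J(\mathcal B_2).$$
By (2.5), $\|\mathcal B_2\|^2\le C\delta^4\|\mathcal B_2\|^{2/5}$, which proves the second claim.

Finally, for $v=\psi-S\psi$, (2.7) and (2.11) give $T(v)^2\le C\|\phi^2L\psi\|\,T(v)$. ∎

### 4.2. Upper bounds for the variance term

We use two kinds of designs. The first approximates a density that is bounded below, but need not be bounded above.

**Lemma 7.** *Let $F$ have a density $\rho\ge\kappa>0$. There are $c_\kappa,C_\kappa>0$ such that, if $d_n\le c_\kappa\sqrt\lambda$, then*
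$$J(v)\ge\frac1{2\lambda}\int_\Omega\rho v^2\quad(v\in V_0),\qquad\|\mathcal B_1\|\le C_\kappa\lambda,\qquad\mathrm{Var}\le\frac{C_\kappa}{n\sqrt\lambda}.$$

**Proof.** Let $J_F$ be defined like $J$, with $F$ in place of $F_n$. Then $J_F(v)\ge c\sqrt{\kappa/\lambda}\,\|v\|\|v\|_{H^2}$. By Lemma 1, $J\ge J_F/2$ when $c_\kappa$ is small. This proves the first claim, and gives $\|v\|^2\le C_\kappa\lambda J(v)$. The second claim follows because $J(\mathcal B_1)=(q,\mathcal B_1)$.

By (2.8), $J(G_{\mathbf x})^2=G_{\mathbf x}(\mathbf x)^2\le C_\kappa\sqrt\lambda\,J(G_{\mathbf x})$. Using $G_{\mathbf p}(\mathbf x)=G_{\mathbf x}(\mathbf p)$ in (2.6), we obtain
$$\mathrm{Var}\le\frac{\sigma^2}{n\lambda}\int_\Omega J(G_{\mathbf x})\,d\mathbf x\le\frac{C_\kappa}{n\sqrt\lambda}.\qquad∎$$

The second kind of design repeats observations on a graded lattice. With $\zeta=(1+\sqrt5)/2$, let
$$\Gamma=\big\{(1+\zeta^2)^{-1/2}(i+\zeta j,\ \zeta i-j):i,j\in\mathbb Z\big\}.$$
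This is an isometric copy of $\mathbb Z^2$. Because $(i+\zeta j)(\zeta i-j)=\zeta(i^2+ij-j^2)$, the product of the coordinates is bounded away from zero on $\Gamma\setminus\{0\}$. For such a lattice, every axis-parallel rectangle $R$ satisfies
$$\big|\#(\Gamma\cap R)-|R|\big|\le C\log(2+|R|)\tag{4.4}$$
(Skriganov (1994)).

Take a Whitney decomposition of $\Omega$ into dyadic squares $W$, with sides $s_W$ satisfying $s_W\le\operatorname{dist}(W,\partial\Omega)\le Cs_W$ (Stein (1970, Chap. VI)). At most $C/s$ of them have side $s$. Let $A\ge4$ be a power of two, and let $h_W$ be the largest integer power of two with
$$h_W\le A^{-1}\min\{s_W,\ \delta^{1-\theta}s_W^\theta\}.$$
Define the set of sites $\mathcal X=\bigcup_W(W\cap h_W\Gamma)$, and write $h_{\mathbf p}=h_W$ for a site $\mathbf p\in W$. Let $\mathcal X_\delta$ consist of the sites in squares with $s_W\ge\delta/A$. When $\theta=1$, the set $\mathcal X$ does not depend on $\delta$.

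**Lemma 8.** *One can fix $A$ so that the following holds for all small $\delta$. Suppose that all locations lie in $\mathcal X$, and that each $\mathbf p\in\mathcal X_\delta$ is observed $n_{\mathbf p}\ge n\lambda/h_{\mathbf p}^2$ times. Then*
$$\mathrm{MSE}(F_n,\lambda)\le C\Big(\delta^5+\|\phi^4q\|^2+\sum_{\mathbf p\in\mathcal X_\delta}\frac{h_{\mathbf p}^2}{n_{\mathbf p}}+\frac{\delta^6}{n\lambda^2}F_n(\mathcal X\setminus\mathcal X_\delta)\Big).$$

**Proof.** We first verify (4.1), using constants that do not depend on $A$.

Divide $W$ into squares of side $4h_W$. On each of these, $v$ is uniformly close to an affine function, with error at most $Ch_W$ times the local $L^2$ norm of $D^2v$. Each also contains a whole cell of $h_W\Gamma$, and the values at its vertices control that affine function. Therefore
$$h_W^{-4}\int_Wv^2\le C\Big(\int_W|D^2v|^2+\sum_{\mathbf p\in\mathcal X\cap W}h_W^{-2}v(\mathbf p)^2\Big).$$
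We have $h_W\le C\phi/A$ on $W$. The squares with $s_W\ge\delta/A$ cover $\{t\ge\delta'\}$, where $\delta'=C\delta/A$. Summing over these squares, and using the hypothesis on $n_{\mathbf p}$, gives
$$\int_{\{t\ge\delta'\}}\phi^{-4}v^2\le CA^{-4}J(v).$$
Affine approximation along the normals to $\partial\Omega$ gives
$$\int_{\{t<\delta'\}}v^2\le C\int_{\{\delta'<t<2\delta'\}}v^2+C\delta'^4\|v\|_{H^2}^2.$$
For large $A$, we have $2\delta'\le\delta$, and hence $\delta\le\phi\le2\delta$ on $\{t<2\delta'\}$. Combining the last two displays gives $\|\phi^{-2}v\|^2\le CA^{-4}J(v)$. Fix $A$ so that (4.1) holds. Then (4.2) bounds the bias, and from now on constants may depend on $A$.

Let $\mathbf p\in\mathcal X_\delta$. The lattices $h_W\Gamma$ are nested, and nearby Whitney squares have comparable $h_W$. Hence $\mathbf p$ is at distance at least $ch_{\mathbf p}$ from all other sites and from $\partial\Omega$. Take a bump function $\psi$, of radius $ch_{\mathbf p}/2$, with $\psi(\mathbf p)=1$. Then $S\psi=n_{\mathbf p}G_{\mathbf p}/(n\lambda)$.

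On the support of $\psi$, we have $\phi\le Ch_{\mathbf p}$, so (4.3) gives $\|S\psi\|\le Ch_{\mathbf p}$. The contribution of $\mathbf p$ to (2.6) is therefore
$$\sigma^2\|S\psi\|^2/n_{\mathbf p}\le Ch_{\mathbf p}^2/n_{\mathbf p}.$$

If instead $\mathbf p\in\mathcal X\setminus\mathcal X_\delta$, then $t(\mathbf p)<\delta'$. Apply the Sobolev inequality on an equilateral triangle in $\Omega$ with side $\delta$ and vertex $\mathbf p$. With (4.1), it gives
$$v(\mathbf p)^2\le C\Big(\delta^2\|v\|_{H^2}^2+\delta^{-2}\int_{\{t<2\delta\}}v^2\Big)\le C\delta^2J(v).$$
Thus $G_{\mathbf p}(\mathbf p)\le C\delta^2$, and (4.3) gives $\|G_{\mathbf p}\|^2\le C\delta^6$. Inserting this in (2.6) yields the last term. ∎

### 4.3. Best rates of the MSE

**Theorem 3.** *Under Assumptions 1 and 2, let the locations be drawn independently from a distribution that does not depend on $n$.*

*(a) Suppose that $L^*g_0\not\equiv0$ and $g_0|_{\partial\Omega}\not\equiv0$. There exists a distribution $F$ with*
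$$R_n(F)=O\big(n^{-10/13}\log^\beta n\big)$$
*if and only if $\beta>5/13$. For such $\beta$, one can take $\lambda_n\asymp n^{-6/13}\log^{-2\beta}n$ and the density proportional to*
$$\frac1{t\,\{\xi+\log(1/t)\}^{\xi}},\qquad\xi=\frac{13\beta}5.\tag{4.5}$$

*(b) Suppose that $L^*g_0\not\equiv0$ and $g_0|_{\partial\Omega}\equiv0$. Then $R_n(F)\ge cn^{-4/5}$ for every $F$, and the uniform distribution gives $R_n(F)=O(n^{-4/5})$.*

*(c) Suppose that $L^*g_0\equiv0$. Then $R_n(F)\ge c/n$ for every $F$, and some discrete distribution gives $R_n(F)=O(n^{-1}\log^4n)$.*

**Proof.** The lower bounds in (b) and (c) are Theorem 2(ii) and (i).

For the lower bound in (a), suppose that $R_n(F)=O(\tau_n)$. By Markov's inequality and (2.3), for every large $n$ there are a realization of the locations and a value $\lambda_n$ such that $d_n\le Cn^{-1/2}$ and $\mathrm{MSE}(F_n,\lambda_n)\le C\tau_n$. This contradicts Theorem 2(iii).

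We turn to the upper bounds, where constants may depend on the chosen $F$. Every design satisfies $\|\mathcal B\|\le C$ and $\|G_{\mathbf p}\|\le C$, so $\mathrm{MSE}\le C(1+\lambda^{-2})$. This is polynomial in $n$ for our choices of $\lambda$. We may therefore discard events of probability $O(\exp(-n^c))$.

(a) Since $\xi>1$, the function (4.5) is integrable over $\Omega$. Write the normalized density as $\varrho(t)$. On $(0,1]$, $\varrho(s)$ is decreasing and $s\varrho(s)$ is increasing. Hence the density is bounded below and, with $\phi=\delta+t$,
$$\varrho(t)\ge\varrho(\delta)\min\{1,\delta/t\}\ge\varrho(\delta)\,\delta^4\phi^{-4}.$$
Choose
$$\delta^{13}=n^{-2}\log^\xi n,\qquad\lambda=\tfrac12\epsilon_0\delta^4\varrho(\delta)\asymp\delta^3\log^{-\xi}n.$$
By (2.3), the hypothesis of Lemma 7 holds outside an event of probability at most $Ce^{-cn\lambda}$. The first conclusion of that lemma implies (4.1). Lemmas 6 and 7 then give
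$$\mathrm{MSE}\le C\Big(\lambda^2+\delta^5+\frac1{n\sqrt\lambda}\Big)\le C\delta^5=Cn^{-10/13}\log^\beta n.$$

(b) Here $\mathcal B_2=0$. Apply Lemma 7 and (2.3), with $\lambda=n^{-2/5}$.

(c) Take $\theta=1$. Give each site $\mathbf p\in\mathcal X$ a probability proportional to $h_{\mathbf p}/\log^2(e+1/h_{\mathbf p})$. These weights are summable, because at most $C/h$ sites have $h_{\mathbf p}=h$.

Set $\delta=n^{-1/5}$. There are $O(n^{1/5})$ sites in $\mathcal X_\delta$, and they satisfy $h_{\mathbf p}\ge c\delta$. By Chernoff's inequality, outside an event that we may discard,
$$n_{\mathbf p}\ge\frac{c\,nh_{\mathbf p}}{\log^2n}\quad\text{for all }\mathbf p\in\mathcal X_\delta.$$
Lemma 8 therefore applies with $\lambda=c'\delta^3/\log^2n$, for small $c'$. Since $q=0$ and $\sum_{\mathcal X_\delta}h_{\mathbf p}\le C\log n$, it gives
$$\mathrm{MSE}\le Cn^{-1}(1+\log^3n+\log^4n).\qquad∎$$

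**Remark 2.** The density (4.5) depends neither on $f_0$ nor on $L$. Because $6/13<1/2$, the design in (a) satisfies $d_n/\lambda_n\to0$ almost surely, which is the condition on $\lambda_n$ imposed by Arnone et al. (2022). The gain from $5/7$ to $10/13$ comes entirely from allowing the density to blow up at the boundary.

We finally consider deterministic designs, which need not be nested. Let $r^*(\alpha)$ be the supremum of all $r$ for which there exist a distribution $F$, designs $F_n$ with $d_n=O(n^{-\alpha})$, and values $\lambda_n$ such that $\mathrm{MSE}(F_n,\lambda_n)=O(n^{-r})$.

**Theorem 4.** *Under Assumptions 1 and 2, suppose that $L^*g_0\not\equiv0$ and $g_0|_{\partial\Omega}\not\equiv0$. Then*
$$r^*(\alpha)=\begin{cases}4/5,&0<\alpha\le1/5,\\1-\alpha,&1/5\le\alpha\le3/13,\\10/13,&3/13\le\alpha\le1/2.\end{cases}$$

**Proof.** Theorem 2(ii)–(iv) shows that $r^*(\alpha)$ is at most the stated value.

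For $3/13\le\alpha\le1/2$, use (2.3) to select samples from (4.5) with $d_n\le Cn^{-1/2}$. The proof of Theorem 3(a) applies to them, and gives $r^*(\alpha)\ge10/13$.

For $\alpha<3/13$, let $F$ be uniform. Take $\theta=1/2$ and $\delta=n^{-\alpha'}$, where $\max\{\alpha,1/5\}<\alpha'<1/3$. On the squares with $s_W\ge\delta/A$, we have $h_W^2\asymp\delta s_W$. Summing over these squares gives
$$\#\mathcal X_\delta\le C\delta^{-1}\log n,\qquad\sum_Wh_W^2\le C\delta\log n.$$

Let $\mu$ put mass $h_{\mathbf p}^2$ at each $\mathbf p\in\mathcal X_\delta$. Apply (4.4) in each of these squares, and note that the rest of $\Omega$ has area $O(\delta)$. For every quadrant $R$, we obtain
$$\big|\mu(R)-|R\cap\Omega|\big|\le C\delta\log^2n.$$
Round the numbers $nh_{\mathbf p}^2/\mu(\Omega)$ up or down to integers $n_{\mathbf p}$ with sum $n$. The resulting design satisfies
$$d_n\le C\delta\log^2n+\frac{\#\mathcal X_\delta}n=O(n^{-\alpha}).$$

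Since $nh_{\mathbf p}^2\ge cn\delta^2\to\infty$, we have $n_{\mathbf p}\ge cnh_{\mathbf p}^2$. Thus Lemma 8 applies with $\lambda=c'\delta^4$, and its last term vanishes. Because $\phi\le C\sqrt\delta$,
$$\mathrm{MSE}\le C\Big(\delta^4+\frac{\log n}{n\delta}\Big)=O\big(n^{\alpha'-1}\log n\big).$$
Letting $\alpha'$ decrease to $\max\{\alpha,1/5\}$ completes the proof. ∎

## 5. Discussion

When $L^*g_0$ and the boundary trace of $g_0$ are both nonzero, independent sampling from a fixed distribution cannot remove the boundary effect of the SR-PDE estimator. A fixed distribution must divide its unit mass among boundary layers of all widths. The bound on the mass of each layer determines the exponent $10/13$, and the summability of these masses determines the logarithmic threshold $5/13$. Designs that are rebuilt for each $n$ can do better, at the cost in discrepancy given by Theorem 4.

These bounds concern the estimator (2.1), and do not constrain methods that alter the penalty. For a completely general distribution, the lower bound in Theorem 3(a) is proved along a subsequence of sample sizes; Remark 1 gives the same power of $n$ at all large sizes under a mild condition. We have not treated smoothing parameters selected from the responses, such as by cross-validation, or the error of a finite-element discretization. The exact power of the logarithm in Theorem 3(c) also remains open.
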